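\documentclass{ifacconf}

\usepackage{natbib}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\XX}{{\mathcal X}}
\newcommand{\VV}{{\mathcal V}}
\newcommand{\RR}{{\mathcal R}}
\newcommand{\Real}{{\mathbb R}}
\newcommand{\fg}{{\mathfrak g}}
\newcommand{\fh}{{\mathfrak h}}
\newcommand{\ft}{{\mathfrak t}}
\newcommand{\fn}{{\mathfrak n}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\Ad}{Ad}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\im}{im}

\begin{document}
\begin{frontmatter}

\title{A Separation Principle without Continuous Symmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An invariant system on a Lie group has a time-invariant linearization around its permanent trajectories, so that an observer and a controller can be tuned separately by pole placement. This paper asks how far this extends beyond Lie groups, for driftless systems, constant reference inputs, and changes of coordinates that leave the inputs unchanged. For a generic system with $m\geq2$ inputs generated by a compact simple group $G$ acting on $G/H$, we prove that the linearization around almost every such trajectory is both controllable and time-invariant if and only if $\dim H=\max(\rank G-m,0)$. For larger $H$ we find the least order of a time-invariant model, which exceeds the dimension of the state. We deduce a two-input system that has no continuous symmetry, even locally, and obeys a local separation principle around almost every constant-input trajectory. Finally, with at most three states and independent control fields, controllability and time-invariance on an open set of trajectories force the system to be locally left-invariant there. A rolling ball with four states shows that this bound is sharp.
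\end{abstract}

\end{frontmatter}

\section{Introduction}

The separation principle reduces output feedback design for a linear time-invariant system to two pole placement problems. A non-linear system inherits this reduction near a trajectory whenever its linearization can be written with constant matrices and is controllable and observable.

Constant matrices are automatic at an equilibrium and exceptional elsewhere. \cite{bmrs} showed that invariant systems on Lie groups have them along all their permanent trajectories, and obtained a local separation principle with the observers of \cite{bmr}. Permanent trajectories are orbits of one-parameter groups of symmetries. In this paper we ask whether the symmetries are needed, and to which other state spaces the result can be carried.

Invariance has since been relaxed in several ways. \cite{barrau} characterized the systems on a given Lie group whose invariant error evolves independently of the state, and \cite{welde} introduced a weak invariance which contains this class. For systems on homogeneous spaces (see e.g. \cite{brockett,jouan}) there are an equivariant filter (\cite{eqf}) and an equivariant regulator (\cite{eqr}). Like the invariant LQG controller of \cite{diemer}, they work in general with a time-varying linearization and a Riccati equation. To our knowledge it was not known when the linearization on a homogeneous space is both controllable and time-invariant, nor in which dimensions these two properties force a group structure. We study both questions for driftless systems and constant reference inputs. Any tracking error is allowed for the state, but the input error is always $u-u_r$.

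In Section~2, we recall when a linearization is time-invariant and derive the corresponding observer-controller. In Section~3, we consider a generic system with $m\geq2$ inputs generated by a compact simple group $G$ on a space $G/H$. We prove that around almost every constant-input trajectory the linearization is controllable and time-invariant exactly when
\[ \dim H=\max(\rank G-m,0). \]
For smaller $H$ it is not controllable. For larger $H$ it is controllable, but each of its time-invariant models has at least $\dim G-\max(\rank G-m,0)$ states, however small $G/H$ may be. With fewer inputs than the rank, pole placement is thus impossible on the group itself and becomes possible on its quotients of one particular dimension. This gives a system on $SU(6)/SU(2)$ which obeys the separation principle around almost every constant-input trajectory and has no continuous symmetry on any open set.

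In Section~4, we treat a ball rolling on a plane, with one marked point whose height is measured. It has four states and is nowhere locally an invariant system on a Lie group. Yet almost all its uniform straight motions can be stabilized by separate pole placement.

In Section~5, we prove that four is the least possible dimension for such an example with independent control fields. Unlike the characterization of \cite{barrau}, this converse to the result of \cite{bmrs} assumes no group in advance and uses only first-order information. We close with a five-dimensional non-invariant system for which a single frame gives constant matrices along every constant-input trajectory.

\section{Time-invariant linearizations}\label{sec:lin}

Consider on a manifold $\XX$ of dimension $n$ the smooth system
\begin{equation}\label{eq:sys}
\dot x=f_u(x):=\sum_{i=1}^m u_if_i(x),\qquad y=h(x).
\end{equation}

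\begin{defn}
A \emph{symmetry} of \eqref{eq:sys} on a connected open set is a vector field $\zeta$ such that each $[\zeta,f_i]$ is a linear combination of $f_1,\dots,f_m$ with constant coefficients.
\end{defn}
The local flow $\varphi$ of a symmetry satisfies $\varphi_*f_u=f_{\psi u}$ for an invertible matrix $\psi$. A symmetry may thus act on the inputs, and it need not respect the output. If \eqref{eq:sys} is invariant in the sense of \cite{bmrs}, its symmetries span every tangent space, and each permanent trajectory is an integral curve of one of them.

\subsection{Time-invariant models}

Let $x_r(t)$ be a trajectory with constant input $u_r$. For a vector field $\delta$ along $x_r$, put $D\delta:=\dot\delta-\partial f_{u_r}(x_r)\delta$. This does not depend on the coordinates. If $\delta$ is the restriction of a vector field $g$ on $\XX$, then $D\delta$ is the restriction of $[f_{u_r},g]$. With $v:=u-u_r$, the linearized system is
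\begin{equation}\label{eq:var}
D\delta=\sum_{i=1}^m v_if_i(x_r).
\end{equation}

\begin{defn}
A \emph{time-invariant model of order $q$} consists of constant matrices $A,B$ and a smooth family of linear maps $P(t):\Real^q\to T_{x_r(t)}\XX$ such that $\delta=P\xi$ solves \eqref{eq:var} whenever $\dot\xi=A\xi+Bv$. The trajectory is \emph{linearly permanent} if it has such a model with $P(t)$ invertible and $(A,B)$ controllable.
\end{defn}
A tracking error is a system of local coordinates centered at $x_r(t)$, and it enters the linearization only through its differential $P(t)^{-1}$. The definition therefore covers all tracking errors.

Since $D(P\xi)=(DP)\xi+P\dot\xi$, a triple $(A,B,P)$ is a model if and only if $DP=-PA$ and $PB=(f_1,\dots,f_m)$. In that case
\begin{equation}\label{eq:markov}
D^jf_i=P(-A)^jB_i,\qquad j\geq0,
\end{equation}
where $B_i$ is the $i$th column of $B$. Let $\VV$ be the span, with constant real coefficients, of the fields $D^jf_i$ along $x_r$, and put
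\[ \nu:=\dim\VV,\qquad \rho:=\dim\{\delta(0):\delta\in\VV\}. \]
By \eqref{eq:markov}, $\VV$ lies in the span of the columns of $P$, with equality if $(A,B)$ is controllable. Hence $q\geq\nu$, and $\nu=\rho=n$ for a linearly permanent trajectory.

Conversely, let $\nu$ be finite and take a basis of $\VV$ as the columns of $P$. As $\VV$ contains the $f_i$ and is stable under $D$, this defines a model, which is controllable by \eqref{eq:markov}. The columns of $P(t)e^{tA}$ solve $D\delta=0$, so $P(t)$ has rank $\rho$ at all times. Its image is the set reachable from zero in \eqref{eq:var} at time $t>0$. We have obtained the following criterion, which is classical in substance (see e.g. \cite{silverman}).

\begin{lem}\label{lem:model}
If $\nu$ is finite, it is the least order of a time-invariant model, and \eqref{eq:var} is controllable if and only if $\rho=n$. A trajectory is linearly permanent if and only if $\nu=\rho=n$, and then every basis of $\VV$ is a frame along it.
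\end{lem}

\subsection{Controller and observer with constant gains}

Embed the state and output spaces in Euclidean spaces. Suppose that on an open set $\Omega$ containing the trajectory there is a smooth frame $P(x):\Real^n\to T_x\XX$ such that
\begin{itemize}
\item[(a)] $\bigl(A,B,P(x_r(t))\bigr)$ is a time-invariant model;
\item[(b)] $M(x):=dh_xP(x)$ has the same kernel as a constant matrix $C$.
\end{itemize}
The pseudo-inverses $P^+$ and $M^+$ are smooth because the ranks are constant, and $CM^+M=C$. We remove the dependence of the output on the state with a pseudo-inverse, as in the landmark observer of \cite{bmrs}:
\begin{equation}\label{eq:law}
\begin{aligned}
u&=u_r-KP(x_r)^+(\hat x-x_r),\\
\dot{\hat x}&=f_u(\hat x)-P(\hat x)LCM(\hat x)^+\bigl(h(\hat x)-y\bigr).
\end{aligned}
\end{equation}
Use the local coordinates $\xi=P(x_r)^+(x-x_r)$ and $e=P(x_r)^+(\hat x-x)$. To first order, $v=-K(\xi+e)$ and $h(\hat x)-y=Me$. The linearized closed loop is therefore
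\begin{equation}\label{eq:closed}
\dot\xi=(A-BK)\xi-BKe,\qquad \dot e=(A-LC)e.
\end{equation}
The exact equations for $(\xi,e)$ have a right-hand side which is a smooth function of $(x_r,\xi,e)$. If $x_r$ stays in a compact subset of $\Omega$, they differ from \eqref{eq:closed} by $O(|\xi|^2+|e|^2)$ uniformly in time. A strict quadratic Lyapunov function for \eqref{eq:closed} is then one for the non-linear system near the origin. This proves the following separation principle.

\begin{prop}\label{prop:sep}
Under (a) and (b), the law \eqref{eq:law} has the time-invariant linearization \eqref{eq:closed}. If $A-BK$ and $A-LC$ are Hurwitz and $x_r$ stays in a compact subset of $\Omega$, it makes $x_r$ locally exponentially stable.
\end{prop}

\section{A separation principle on homogeneous spaces}\label{sec:hom}

Let $G$ be a compact connected Lie group whose Lie algebra $\fg$ is simple, of dimension $d$ and rank $\ell$. Let $H\neq G$ be a closed subgroup of dimension $k$, and $\XX=G/H$, so that $n=d-k$. For $w\in\fg$, write $wx$ for the derivative of $e^{tw}x$ at $t=0$. The isotropy algebras $\fh_x:=\{w:wx=0\}$ satisfy $\fh_{gx}=\Ad_g\fh_x$. Their intersection is a proper ideal, hence zero. So for $w\neq0$ the analytic vector field $x\mapsto wx$ vanishes only on a set of measure zero.

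Given $a_1,\dots,a_m\in\fg$ with $m\geq2$, we consider
\begin{equation}\label{eq:hom}
\dot x=a(u)x,\qquad a(u):=\sum_{i=1}^m u_ia_i.
\end{equation}
Fix a constant input $u$ and an initial state $x$, and put $a=a(u)$ and $x_r(t)=e^{ta}x$. Let $V$ be the span of the $a_i$, and let $\RR=\RR(u)$ be the span of all the $\ad_a^ja_i$. Since $D^jf_i=(-1)^j(\ad_a^ja_i)x_r$, the space $\VV$ consists of the fields $wx_r$ with $w\in\RR$. Such a field is zero exactly when $w$ belongs to
\[ \fn_x:=\bigcap_{t\in\Real}e^{t\ad_a}\fh_x, \]
which is an $\ad_a$-invariant subspace of $\fh_x$. Therefore
\begin{equation}\label{eq:nurho}
\begin{aligned}
\nu&=\dim\RR-\dim(\RR\cap\fn_x),\\
\rho&=\dim(\RR+\fh_x)-k.
\end{aligned}
\end{equation}
The kernel of $\ad_a$ has dimension at least $\ell$, and $\RR\subset V+[a,\fg]$. So for every system and every constant input,
\begin{equation}\label{eq:N}
\rho\leq\nu\leq\dim\RR\leq N:=d-\max(\ell-m,0).
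\end{equation}
In particular, on the group itself ($k=0$), no constant-input trajectory has a controllable linearization when $m<\ell$.

Suppose on the other hand that
\begin{equation}\label{eq:compl}
\RR\oplus\fh_x=\fg.
\end{equation}
Then $\nu=\rho=n$ by \eqref{eq:nurho}. On the open set $\Omega$ of points satisfying \eqref{eq:compl}, the maps $P(x):w\in\RR\mapsto wx$ form a frame. Condition (a) holds with $A=\ad_a|_\RR$ and $Bv=a(v)$. The closure of $\{e^{ta}\}$ is a compact group which preserves $\RR$, hence $\Omega$. So $x_r$ stays in a compact subset of $\Omega$, and Proposition~\ref{prop:sep} applies to any output satisfying (b).

It remains to decide when \eqref{eq:compl} can hold, and whether time-invariance can arise in any other way.

\subsection{Projection on a Cartan subalgebra}

Fix an invariant inner product on $\fg$ and a Cartan subalgebra $\ft$, with orthogonal projection $\pi:\fg\to\ft$. We regard the roots as vectors of $\ft$. The space $\ft^\perp$ is the sum of the root planes, and on the plane of the roots $\pm\alpha$ the map $\ad_z$, $z\in\ft$, is $\langle\alpha,z\rangle$ times a quarter turn. As $\fg$ is simple, the orbit of any root under the Weyl group spans $\ft$.

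Let $\fh$ be the Lie algebra of $H$ and $\Lambda_g:=\pi\circ\Ad_g|_\fh$. Let $q$ be the largest rank of $\Lambda_g$, and $O\subset G$ the open set where it is attained. Suppose that $q<\min(k,\ell)$.

Take $g\in O$ and a non-zero $w\in\Ad_g\fh$ with $\pi w=0$. Since the rank cannot increase near $g$, every derivative of $\Lambda$ at $g$ maps $\ker\Lambda_g$ into $\im\Lambda_g$. That is, $\pi[b,w]\in\im\Lambda_g$ for all $b\in\fg$. If $z\in\ft$ is orthogonal to $\im\Lambda_g$, then
\[ 0=\langle z,[b,w]\rangle=\langle[w,z],b\rangle\quad\text{for all }b, \]
so $[z,w]=0$. Now $w$ has a non-zero component in the plane of some root $\alpha$. Hence $\langle\alpha,z\rangle=0$ for all these $z$, which means that $\alpha\in\im\Lambda_g$.

There are finitely many roots, so one root $\alpha$ lies in $\im\Lambda_g$ on a subset of $O$ of positive measure. The minors of order $q+1$ of the augmented matrix $(\Lambda_g\,|\,\alpha)$ vanish on that subset. They are analytic on the connected group $G$, so they vanish everywhere, and $\alpha\in\im\Lambda_g$ for all $g\in O$. If $\sigma\in G$ normalizes $\ft$, then $\Lambda_{\sigma g}=\Ad_\sigma\Lambda_g$ and $\sigma O=O$. Thus $\im\Lambda_g$ contains the whole Weyl orbit of $\alpha$, and $q=\ell$. This contradiction proves the next lemma.

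\begin{lem}\label{lem:cartan}
There is a point $x^*\in\XX$ such that $\pi(\fh_{x^*})$ has dimension $\min(k,\ell)$.
\end{lem}
We do not claim this auxiliary fact as new. Its analogue for complex matrices underlies the eigenvalue completion theorem of \cite{helton}, and it is related to a theorem of R.~Brylinski (see \cite{kostant}).

\subsection{The rank condition}\label{sec:rank}

Consider the following conditions on $(a_1,\dots,a_m,u,x)$:
\begin{itemize}
\item[(G1)] $\ad_{a(u)}$ has $d-\ell$ distinct non-zero eigenvalues;
\item[(G2)] $\dim\RR(u)=N$;
\item[(G3)] $\rho=\min(n,N)$.
\end{itemize}
The first is the non-vanishing of a discriminant. By \eqref{eq:N}, the other two say that certain ranks take their largest possible values. Writing $x=gH$, the three together amount to $F\neq0$ for a function $F$ which is polynomial in $(a_1,\dots,a_m,u)$ and analytic in $g$.

We exhibit a point where they hold, using strongly regular elements as in \cite{jk}. Take $x=x^*$, $u=u^*:=(1,0,\dots,0)$ and $S=\pi(\fh_{x^*})$. For $(t_1,\dots,t_m)$ in a dense open subset of $\ft^m$, the element $t_1$ satisfies (G1), and the span $E$ of the $t_i$ satisfies
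\[ \dim E=\min(m,\ell),\qquad \dim(E+S)=\min(\ell,\dim E+k). \]
The second equality uses Lemma~\ref{lem:cartan}. Choose $b\in\ft^\perp$ with a non-zero component in every root plane, and put
\begin{equation}\label{eq:choice}
a_2=t_2+b,\qquad a_i=t_i\quad(i\neq2).
\end{equation}
By (G1) and the Vandermonde determinant, the vectors $\ad_{t_1}^jb$, $j\geq1$, span $\ft^\perp$. Hence $\RR=E\oplus\ft^\perp$, which gives (G2). Moreover
\[ \rho=d-\ell+\dim(E+S)-k=\min(n,N), \]
which is (G3).

We call the system \emph{generic} if $F\neq0$ at $(u^*,x^*)$. This excludes a proper algebraic subset of $\fg^m$. By analyticity, a generic system satisfies (G1)--(G3) for almost every $(x,u)$.

We now compute $\nu$. Fix $u$ satisfying (G1) and (G2). The centralizer $\ft_a$ of $a$ is the Lie algebra of a maximal torus. By (G1), every $\ad_a$-invariant subspace of $\fg$ is the sum of a subspace of $\ft_a$ and of some root planes of $\ft_a$. So if $\fn_x\neq0$, then either $\fh_x$ contains one of these planes, or $\fh_x\cap\ft_a\neq0$. In the second case the stabilizer of $x$ in the torus is a closed subgroup of positive dimension, and therefore contains a circle subgroup.

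There are finitely many root planes, and a torus has countably many circle subgroups. Thus $\fn_x\neq0$ implies $wx=0$ for one of countably many non-zero $w\in\fg$, which do not depend on $x$. It follows that $\fn_x=0$ for almost every $x$, and then $\nu=N$ by \eqref{eq:nurho}. The set of $(x,u)$ where $\nu=N$ is open, so by Fubini's theorem it has full measure. Combining this with Lemma~\ref{lem:model} gives the main result.

\begin{thm}\label{thm:rank}
Let $G$ be compact, connected and simple, let $H\neq G$ be a closed subgroup, and let \eqref{eq:hom} be a generic system with $m\geq2$ inputs on $G/H$. Put $k_0=\max(\rank G-m,0)$. For almost every initial state and constant input, the least order of a time-invariant model is $\dim G-k_0$, and:
\begin{itemize}
\item if $\dim H<k_0$, the linearization is not controllable;
\item if $\dim H=k_0$, then \eqref{eq:compl} holds and the trajectory is linearly permanent;
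\item if $\dim H>k_0$, the linearization is controllable, but it is time-invariant for no choice of tracking error.
\end{itemize}
\end{thm}

Notice that the least order does not depend on $H$. For instance, the pure states of a quantum system with $q\geq3$ levels form a homogeneous space of $SU(q)$ of dimension $2q-2$. With two generic controls and no drift, the least order is $q^2-q+2$.

With two inputs, \eqref{eq:compl} is the only mechanism even for non-generic systems. Indeed, for $u\neq0$ write $V=\Real a+\Real b$, and let $b_0$ be the component of $b$ in $\ker\ad_a$. Then $\RR$ is the sum of the abelian algebra $\Real a+\Real b_0$ and of planes on which $\ad_a$ has distinct frequencies. The argument above gives $\RR\cap\fn_x=0$ for almost every $x$. For these $x$, linear permanence is equivalent to \eqref{eq:compl}.

\subsection{A system with no symmetry}

Take $G=SU(6)$, and let $H$ be the image of the six-dimensional irreducible representation of $SU(2)$. With $m=2$ we have $\dim H=3=\rank G-m$ and $n=32$. Let $\ft$ be the diagonal subalgebra and
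\[ a_1\in\ft,\qquad a_2=i(I-6zz^*), \]
where $z\in\mathbb C^6$ is a unit vector with no zero entry. All off-diagonal entries of $a_2$ are non-zero, and its diagonal fills an open subset of $\ft$ as $z$ varies. We can therefore choose $a_1$ and $z$ so that $(a_1,a_2)$ is of the form \eqref{eq:choice}. The system is then generic.

To define the output, consider the circle $\Gamma=\{e^{ta_2}\}$. Each of its elements has an eigenvalue of multiplicity at least five. An element of $H$ has eigenvalues $\lambda^{-5},\lambda^{-3},\dots,\lambda^5$. If five of these coincide then two consecutive ones do, so $\lambda^2=1$ and the element is $\pm I$. Hence $\Gamma/\{\pm I\}$ acts freely on $\XX$. Let $h$ be the projection on the quotient manifold $\Gamma\backslash\XX$. Then (b) holds with $\ker C=\Real a_2$. For $u_1\neq0$ the vector $Aa_2=u_1[a_1,a_2]$ is non-zero and orthogonal to $a_2$, so $(A,C)$ is observable.

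Let now $\zeta$ be a symmetry on a connected open set. The space $V$ generates $\fg$, because $\RR(u^*)$ contains $\ft^\perp$. So bracketing with $\zeta$ defines a derivation of $\fg$ which preserves $V$. As $\fg$ is simple, this derivation is $\ad_w$ for some $w\in\fg$. For almost every $u$, condition (G2) gives $V\cap[a(u),\fg]=0$, and therefore $[w,a(u)]=0$. Thus $w$ commutes with $V$, and $w=0$.

Consequently $\zeta$ commutes with all the fields $x\mapsto bx$, $b\in\fg$. Taking $b\in\fh_x$ shows that $\zeta(x)$, seen as an element of $\fh_x^\perp\simeq T_x\XX$, commutes with $\fh_x$. By Schur's lemma it is a scalar matrix, and it has trace zero. So $\zeta=0$, and we have proved the following.

\begin{thm}\label{thm:nosym}
There is a driftless two-input system on $SU(6)/SU(2)$, with an output of corank one, which has no non-zero symmetry on any open set and has the following property. Around almost every constant-input trajectory, (a) and (b) hold with $(A,B)$ controllable and $(A,C)$ observable, and the law \eqref{eq:law} is locally exponentially stabilizing for all $K,L$ such that $A-BK$ and $A-LC$ are Hurwitz.
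\end{thm}

This system is a quotient of an invariant system on $SU(6)$. The principle of \cite{bmrs} cannot stabilize that lift: since $V+[a,\fg]\neq\fg$, its linearization has an uncontrollable zero eigenvalue around every permanent trajectory.

\section{Example: output control of a rolling ball with a marked point}\label{sec:ball}

A unit ball rolls on a horizontal plane without slipping or twisting (see e.g. \cite{plateball}). Its center has horizontal position $p\in\Real^2$ and velocity $u$. We follow one point marked on its surface, at position $s\in S^2$ relative to the center. The equations are
\[ \dot p=u,\quad \dot s_1=s_3u_1,\quad \dot s_2=s_3u_2,\quad \dot s_3=-s_1u_1-s_2u_2. \]
We measure $y=(p,s_3)$, so the azimuth of the marked point is unknown. Writing $\partial_i$ for $\partial/\partial s_i$, we have
\begin{align*}
f_1&=\partial_{p_1}+s_3\partial_1-s_1\partial_3,\\
f_2&=\partial_{p_2}+s_3\partial_2-s_2\partial_3,\\
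f_3&:=[f_1,f_2]=s_2\partial_1-s_1\partial_2,\\
f_4&:=[f_1,f_3]=s_2\partial_3-s_3\partial_2,
\end{align*}
together with
\begin{equation}\label{eq:ballbr}
[f_2,f_3]=s_3\partial_1-s_1\partial_3,\qquad [f_u,[f_u,f_3]]=-|u|^2f_3.
\end{equation}

\subsection{Design of the controller and the observer}

After a rotation of the horizontal axes, a non-zero constant input is $u_r=(c,0)$ with $c>0$. Then $s_2$ is constant along the reference, and we assume it is not zero. On $\Omega=\{s_2\neq0\}$ the fields $P=(f_1,f_2,f_3,f_4)$ form a frame. The relation $DP=-PA$ gives the controllable model
\[ \dot\xi_1=v_1,\quad \dot\xi_2=v_2,\quad \dot\xi_3=c(\xi_4-\xi_2),\quad \dot\xi_4=-c\xi_3. \]
The feedback
\[ v_1=-c\xi_1,\qquad v_2=c(-3\xi_2+2\xi_3+2\xi_4) \]
places its four eigenvalues at $-c$.

On $\Omega$ the kernel of $dh$ is spanned by $f_3$, so (b) holds with $C\xi=(\xi_1,\xi_2,\xi_4)$. The output error $CM^+(h(\hat x)-y)$ has components
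\begin{gather*}
\eps_1=\hat p_1-p_1,\qquad \eps_2=\hat p_2-p_2,\\
\eps_4=\eps_2+(\hat s_3-s_3+\hat s_1\eps_1)/\hat s_2.
\end{gather*}
We take the observer
\[ \dot{\hat x}=f_u(\hat x)-c\bigl(\eps_1f_1+\eps_2(f_2-f_3)+2\eps_4f_4\bigr)(\hat x). \]
Its linearized error satisfies
\[ \dot e_1=-ce_1,\quad \dot e_2=-ce_2,\quad \dot e_3=ce_4,\quad \dot e_4=-ce_3-2ce_4, \]
so all eight eigenvalues of \eqref{eq:closed} equal $-c$. The exact error equations do not depend on $p_r$, and $s_r$ stays on a circle where $s_2\neq0$. The uniform estimate used for Proposition~\ref{prop:sep} is thus valid, and the reference is locally exponentially stable.

\subsection{Symmetries of the ball}

Let $\varphi$ be a local diffeomorphism with $\varphi_*f_u=f_{\psi u}$. Then $\varphi_*f_3=(\det\psi)f_3$, and the second identity in \eqref{eq:ballbr} shows that $\psi$ is orthogonal. The map $w\in\Real^2\mapsto[f_w,f_3](x)$ is injective exactly when $s_3\neq0$. In that case the equation $[f_w,f_3](x)=f_3(x)$ has the unique solution $w(x)=(s_1,s_2)/s_3$. Hence $w(\varphi(x))=\psi w(x)$. Since $|w|^2=s_3^{-2}-1$, the map $\varphi$ preserves $s_3^2$.

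The symmetries therefore span the tangent spaces on no open set, and the ball is nowhere locally an invariant system on a Lie group. Moreover $s_3^2$ varies along the references with $0<|s_2|<1$. These trajectories are linearly permanent, but they are not integral curves of any symmetry.

\section{Systems with few states}\label{sec:low}

We now show that no smaller example exists. Let $n\leq3$, and let $f_1,\dots,f_m$ be linearly independent at each point of a connected open set $\Omega$. Assume there is a non-empty open set $U\subset\Real^m$ such that, for all $(x,u)\in\Omega\times U$, some arc of the trajectory through $x$ with input $u$ is linearly permanent.

If $m=1$, then $\VV=\Real f_1$ and $n=1$. So either $m=n$, or $m=2$ and $n=3$. Below, vector fields act on functions by differentiation.

\subsection{Fully-actuated systems}

Let $m=n$, write $[f_i,f_j]=\sum_lc_{ij}^lf_l$, and let $c_{ij}$ be the vector with entries $c_{ij}^l$. By Lemma~\ref{lem:model} the $f_i$ form a basis of $\VV$, so the coefficients of $[f_u,f_j]$ are constant along $f_u$:
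\[ \sum_{l,i}u_lu_i\,f_lc_{ij}=0\qquad(u\in U). \]
Thus $f_lc_{ij}$ is skew-symmetric in $(l,i)$. It is also skew-symmetric in $(i,j)$, so it vanishes if $n\leq2$.

If $n=3$, the only derivative left is
\[ \sigma:=f_3c_{12}=f_1c_{23}=f_2c_{31}. \]
From $f_1c_{12}=f_2c_{12}=0$ we get $0=[f_1,f_2]c_{12}=c_{12}^3\sigma$. On the open set where $\sigma\neq0$ we then have $c_{12}^3=0$, hence $\sigma^3=f_3c_{12}^3=0$. Cyclic permutation gives $\sigma^1=\sigma^2=0$, so that set is empty. All the $c_{ij}^l$ are constant.

\subsection{Two inputs and three states}

Put $f_3=[f_1,f_2]$. For $u\neq0$ the space $\VV$ contains $f_1,f_2,f_3$. They form a basis of it, since otherwise the span of $f_1,f_2$ would be stable under $D$ and $\nu$ would equal $2$. By Lemma~\ref{lem:model} they are a frame on $\Omega$, and we can write
\begin{equation}\label{eq:struct}
[f_i,f_3]=\alpha_if_1+\beta_if_2+\gamma_if_3,\qquad i=1,2.
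\end{equation}
The coefficients of $[f_u,f_3]$ are constant along $f_u$. Thus $f_u(u_1\alpha_1+u_2\alpha_2)=0$ on $U$, that is,
\[ f_1\alpha_1=f_2\alpha_2=0,\qquad f_1\alpha_2=-f_2\alpha_1=:\alpha_0. \]
The same relations hold for $\beta$ and $\gamma$, and define $\beta_0$ and $\gamma_0$. The Jacobi identity $[f_1,[f_2,f_3]]=[f_2,[f_1,f_3]]$ now reads
\begin{align}
2\alpha_0&=\gamma_1\alpha_2-\gamma_2\alpha_1,\nonumber\\
2\beta_0&=\gamma_1\beta_2-\gamma_2\beta_1,\label{eq:jb}\\
2\gamma_0&=-\alpha_1-\beta_2.\label{eq:jc}
\end{align}
Let a prime denote differentiation along $f_1$. From \eqref{eq:jc},
\begin{equation}\label{eq:first}
\beta_0=-2\gamma_0',\qquad \alpha_0=2f_2\gamma_0.
\end{equation}
Differentiating \eqref{eq:jb} along $f_1$ and using \eqref{eq:first} gives
\[ 4\gamma_0''=2\gamma_1\gamma_0'+\beta_1\gamma_0. \]
We also have $f_3\gamma_1=f_1f_2\gamma_1=-\gamma_0'$. Applying \eqref{eq:struct} with $i=1$ to the function $\gamma_1$ therefore gives
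\begin{equation}\label{eq:second}
\gamma_0''=\gamma_1\gamma_0'+\beta_1\gamma_0.
\end{equation}
Eliminating $\gamma_0''$ between the last two equations, we find
\begin{equation}\label{eq:key}
2\gamma_1\gamma_0'+3\beta_1\gamma_0=0.
\end{equation}

Suppose $\gamma_0$ is not identically zero. As $f_1\gamma_2=-f_2\gamma_1=\gamma_0$, there is a non-empty connected open set on which $\gamma_0\gamma_1\gamma_2\neq0$. On this set define $\kappa$ by $\beta_1=-\frac23\kappa\gamma_1^2$. Then $\kappa'=0$, and \eqref{eq:key} becomes $\gamma_0'=\kappa\gamma_1\gamma_0$. Substitution in \eqref{eq:second} gives $\kappa^2=\kappa/3$, so $\kappa$ is constant. Hence
\[ \beta_0=-f_2\beta_1=-\tfrac43\kappa\gamma_1\gamma_0, \]
whereas \eqref{eq:first} gives $\beta_0=-2\kappa\gamma_1\gamma_0$. So $\kappa=0$ and $\beta_1=\beta_0=0$, and \eqref{eq:jb} yields $\beta_2=0$. The same argument for the pair $(f_2,-f_1)$ yields $\alpha_1=0$. By \eqref{eq:jc} we get $\gamma_0=0$, a contradiction.

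Thus $\gamma_0=0$ on $\Omega$, and $\alpha_0=\beta_0=0$ by \eqref{eq:first}. The six coefficients in \eqref{eq:struct} are annihilated by $f_1$ and $f_2$, hence by $f_3$, and are constant.

In both cases the $f_i$ belong to a frame with constant structure coefficients. Such a frame is locally a left-invariant frame on a Lie group. Together with Section~\ref{sec:ball}, this proves the following result.

\begin{thm}\label{thm:low}
Let the fields $f_i$ of \eqref{eq:sys} be pointwise independent on a connected open set $\Omega$, and let $U\subset\Real^m$ be open and non-empty. Suppose that for every $(x,u)\in\Omega\times U$ an arc of the corresponding trajectory through $x$ is linearly permanent. If $n\leq3$, then near each point of $\Omega$ a change of state coordinates makes the $f_i$ left-invariant vector fields on an $n$-dimensional Lie group. For $n=4$ and $m=2$ this fails, even if the group is allowed to act on the inputs.
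\end{thm}

\subsection{One frame for all constant inputs}

In the examples above, the frame depends on $u_r$ and a null set of trajectories is left out. Both features can be avoided with five states. On $\Real^5$, with $\partial_i=\partial/\partial x_i$, take
\begin{align*}
f_1&=\partial_1,\\
f_2&=\partial_2+x_1\partial_3+\tfrac12x_1^2\partial_4+(9x_1^2x_3-2x_1^3x_2)\partial_5,
\end{align*}
and $y=(x_2,\dots,x_5)$. Complete $f_1,f_2$ to a global frame by
\begin{align*}
f_3&=[f_1,f_2]=\partial_3+x_1\partial_4+(18x_1x_3-6x_1^2x_2)\partial_5,\\
f_4&=\partial_4+(24x_3-12x_1x_2)\partial_5,\qquad f_5=\partial_5.
\end{align*}
Then $[f_u,f_5]=0$ and
\begin{align*}
[f_u,f_3]&=u_1f_4+3(x_1^2u_2-2x_3u_1)f_5,\\
[f_u,f_4]&=12(x_1u_2-x_2u_1)f_5.
\end{align*}
Both expressions in parentheses are constant along $f_u$, and $\ker dh=\Real f_1$. So (a) and (b) hold in this one frame along every constant-input trajectory, and the linearized closed loop is \eqref{eq:closed}. The model is controllable and observable when $u_1u_2(x_1u_2-x_2u_1)\neq0$. These trajectories are unbounded, so here we assert only the linearized statement.

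The brackets of $f_1,f_2$ of length at most three span $\Real^5$ exactly where $x_1\neq0$. Every symmetry is therefore tangent to the hyperplane $x_1=0$, and no Lie group structure on $\Real^5$ makes the system invariant.

\section{Conclusion}

For driftless systems and constant reference inputs, the local separation principle of \cite{bmrs} does not require any symmetry of the system. On homogeneous spaces of compact simple groups, a single relation between the isotropy, the rank and the number of inputs decides whether a generic system has controllable time-invariant linearizations almost everywhere. For independent control fields, four is the least dimension in which such linearizations occur on an open set without a local group structure. The negative statements in Theorems~\ref{thm:rank} and~\ref{thm:low} keep the inputs fixed, and time-dependent changes of input remain to be studied. It would also be interesting to know how far the dimension $32$ in Theorem~\ref{thm:nosym} can be lowered.

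\end{document}
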